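# The Whole Pareto Curve of Group-Fair Rankings Has Polynomial Size for Graded or Noisy Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the trade-off between user utility and fairness of exposure among groups in repeated rankings. For individual fairness, Kletti, Renders and Loiseau showed that the Pareto-optimal policies form a short polygonal curve in the expohedron, which can be computed entirely. For groups, the number of segments of this curve has remained unknown.

We prove that this number is controlled by the resolution of the relevance values. In a Position Based Model with $m$ groups and relevance grades $0,\dots,R$, there are at most $6m^4R^2$ segments for a feasible target and $O(m^7R^2)$ for any target. These bounds do not depend on the number of items, the number of queries or the exposure weights, and the exponent of $R$ is optimal. For independent random relevances of bounded density, the expected number of segments is also polynomial. In both cases the exact curve can be traced in polynomially many steps. Neither conclusion extends to arbitrary real relevances, where a single DCG ranking of $n$ items can have $2^{\Omega(\sqrt n)}$ segments. In the Dynamic Bayesian Network model, even binary relevance allows superpolynomially many.

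## 1 Introduction

A system that answers the same queries many times can vary its rankings so that producers receive, on average, the exposure they are due [4, 5]. This usually costs some utility. Whoever sets the compromise would like to see all the efficient options before choosing one.

Kletti, Renders and Loiseau [1] made this possible for individual fairness under a Position Based Model (PBM). They work in the *expohedron*, the polytope of achievable exposure vectors. Their Pareto curve never leaves a face once it has entered it, so it has fewer segments than there are items. They name two directions for further work: group fairness, and the Dynamic Bayesian Network (DBN) model.

With groups, the curve can leave faces as well as enter them, and that argument breaks down. Mai et al. [3] follow the curve from face to face. They report that the number of segments is unknown, and they turn to an approximation for that reason. It has therefore been open whether the exact group curve can even be written down efficiently.

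We answer this question. The curve is encoded by a path of bonuses, one per group, that are added to the relevances before sorting. When relevances are integers, rounding the bonuses gives an *exact* solution of an integer problem with two parameters. Every bend of the path is then a vertex of a planar subdivision, and we can count the regions of that subdivision.

Our results are the following.

1. With graded relevance, such as the five grades of MSLR [19], the curve has polynomial size for every PBM and every target (Theorem 1).
2. The exact curve can be computed in polynomial time per segment, without any nondegeneracy assumption (Theorem 2).
3. With noisy real-valued relevance, the curve has polynomial expected size (Theorem 3).
4. The exponent of $R$ in Theorem 1 cannot be lowered (Theorem 4). No polynomial bound holds for arbitrary real relevances (Theorem 5), or for the DBN model with binary relevance (Theorem 6).

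## 2 Related work

*Fairness of exposure.* Singh and Joachims [4] compute one group-fair policy by linear programming. Biega et al. [5] amortize exposure across queries, and Diaz et al. [6] measure unfairness by a Euclidean distance to a target. First-order methods approximate one trade-off at a time [7]. Entire curves are treated in [1, 2] for individuals and in [3] for groups. For groups, counting the orders that bonuses can induce gives only $n^{O(m)}$ segments, and we know of no better earlier bound.

*Parametric optimization.* Solution paths of quadratic programs can have exponentially many pieces, as for the Lasso [8] and support vector machines [9]. Carstensen [10] proved an exponential lower bound for parametric minimum cuts, and our counter in Section 8 is in the spirit of that construction. Polynomial smoothed bounds are known for successive shortest paths [14], whose input model we use, and for the Lasso with a perturbed design matrix [15]. In our problem only the relevances are perturbed.

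*Level sets.* The level sets of a total-variation minimizer solve minimum-cut problems [11, 12]. Lemma 2 is a lattice version of this principle, and it uses the rounding structure of L-convex functions [13]. Our main new step is to turn it into a count of breakpoints that is independent of all the real data.

## 3 Model and problem statement

*Setting.* There are one or more queries, each with its own list of items. A document that occurs in several lists counts as one item per list. There are $n$ items in total, partitioned into $m\ge2$ nonempty groups. Item $i$ has relevance $\rho_i$ and group $g(i)$, and $A\in\{0,1\}^{m\times n}$ is the membership matrix. A single query gives the model of [3]. One group per document gives individual fairness amortized across queries.

Relevance is *graded* if $\rho\in\{0,\dots,R\}^n$ for an integer $R\ge1$. Rescaling $\rho$ does not change the Pareto-optimal policies, so this covers any equally spaced grades.

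*Exposure.* Each query has a nonnegative, nonincreasing vector of rank exposures, which absorbs the query's frequency. We collect these numbers in $\gamma\in\mathbb R^n$. The expohedron of a query is the convex hull of the permutations of its exposure vector. The achievable expected exposures form the product $\Pi\subset\mathbb R^n$ of these polytopes.

By the rearrangement inequality, the maximizers of $\sigma^\top x$ over $\Pi$ are the mixtures of the rankings that sort every list by decreasing $\sigma$.

*Utility and unfairness.* Given a target $b\in\mathbb R^m$, let
$$U(x)=\rho^\top x,\qquad F(x)=\|Ax-b\|,$$
where all norms are Euclidean. The target is *feasible* if $b\in A\Pi$. For a vector $v$ and an index set $S$, we write $v(S)=\sum_{j\in S}v_j$.

*Objective.* We maximize $U$ and minimize $F$. A *Pareto curve* is a polygonal path in $\Pi$ that consists of Pareto-optimal points and attains every Pareto-optimal value of $(U,F)$. We denote by $K$ the least number of segments of a Pareto curve. Any point of the curve can be turned into rankings by the Carathéodory decomposition of [1].

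## 4 The bonus path and its rounding

For a weight $s>0$, consider
$$\max_{x\in\Pi}\ \rho^\top x-\frac s2\|Ax-b\|^2. \tag{1}$$
As usual for convex problems, the Pareto-optimal values are those of the solutions of (1), together with their limits as $s\to0$ and $s\to\infty$. By strict concavity, all solutions for a given $s$ have the same group exposures $z(s)=Ax$. We define the *bonus* and the *scores* by
$$\lambda(s)=s\,(b-z(s)),\qquad \sigma(s)=\rho+A^\top\lambda(s).$$
We also use the convex piecewise linear function
$$h(\lambda)=\max_{x\in\Pi}\ (\rho+A^\top\lambda)^\top x-b^\top\lambda .$$

### 4.1 Properties of the bonus path

Scores divide each list into ordered *blocks* of tied items. We call this structure a *weak order*. There are at most $n^n$ weak orders.

For a weak order $P$ that occurs, let $L_P$ be the affine space of bonuses satisfying its ties, and let $x_P$ be a vertex obtained by sorting according to $P$. Let $\alpha_P$ be the point of $L_P$ nearest to $0$. Let $\beta_P$ be the projection of $b-Ax_P$ on the direction space of $L_P$. Then $\alpha_P\perp\beta_P$.

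**Lemma 1.**

(a) *We have $\lambda=\lambda(s)$ if and only if $\lambda=s(b-Ax)$ for some maximizer $x$ of $(\rho+A^\top\lambda)^\top x$. Equivalently, $\lambda(s)$ is the unique minimizer of $s\,h(\lambda)+\frac12\|\lambda\|^2$. It is continuous in $(s,\rho)$.*

(b) *Each weak order $P$ occurs on an interval of values of $s$, on which $\lambda(s)=\alpha_P+s\beta_P$.*

(c) *The number $K'$ of maximal affine pieces of $\lambda$ satisfies $K\le K'\le 2K+1$.*

*Proof.* (a) The stated condition is the first-order optimality condition of both problems. Continuity follows from strong convexity.

(b) The bonuses that induce $P$ form a relatively open convex subset of $L_P$, on which $h(\lambda)=\rho^\top x_P+\lambda^\top(Ax_P-b)$. Minimizing over $L_P$ gives the formula. Suppose that $P$ occurs at $s_1$ and $s_2$, and let $s$ lie between them. Then $\alpha_P+s\beta_P$ induces $P$. The point $b-\beta_P-\alpha_P/s$ lies between $z(s_1)$ and $z(s_2)$, so it is the image under $A$ of a maximizer. By (a), $P$ occurs at $s$.

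(c) On a piece $\lambda=\alpha+s\beta$, part (b) and continuity give
$$z=b-\beta-\alpha/s,\qquad U=h(\lambda)+\|\lambda\|^2/s=\text{const}+\|\alpha\|^2/s .$$
Thus $(z,U)$ is affine in $1/s$. Joining solutions at consecutive breakpoints, with limit points at the two ends, gives a Pareto curve. Hence $K\le K'$.

Conversely, take a segment $x(\tau)$ of a Pareto curve on which $(z,U)$ is not constant. Pareto optimality and strict convexity force both derivatives $\dot z$ and $\dot U$ to be nonzero. Each interior point solves (1) for some $s$, and any such $s$ satisfies $\dot U=s\,(z-b)^\top\dot z$. So $1/s$ is a nonconstant affine function of $\tau$. It follows that $z$ is affine in $1/s$, and $\lambda$ is affine in $s$, on the corresponding interval.

Outside these at most $K$ intervals, $z(s)$ takes finitely many values. By continuity it is constant on each of the at most $K+1$ remaining intervals. ∎

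### 4.2 Rounding the bonuses

We introduce a second parameter $\theta\in\mathbb R$. For $k\in\mathbb Z^m$, let
$$\Psi_k(s,\theta)=s\,h(k)+\tfrac12\|k\|^2+\theta\,\mathbf 1^\top k .$$

**Lemma 2.** *Let $\rho$ be an integer vector. The two roundings*
$$k^+=\big\lfloor\lambda(s)-(\theta-\tfrac12)\mathbf 1\big\rfloor,\qquad k^-=\big\lceil\lambda(s)-(\theta+\tfrac12)\mathbf 1\big\rceil$$
*minimize $\Psi_k(s,\theta)$ over $\mathbb Z^m$. If they coincide, the minimizer is unique.*

*Proof.* Put $\lambda=\lambda(s)$, let $x$ solve (1), and write
$$\Psi_k=\big[s\,h(k)+\lambda^\top k\big]+\big[\tfrac12\|k\|^2-(\lambda-\theta\mathbf 1)^\top k\big].$$
The second bracket is minimized exactly by the integer vectors nearest to $\lambda-\theta\mathbf 1$.

Since $\lambda=s(b-Ax)$, the first bracket is at least $s\rho^\top x$, with equality when $x$ maximizes $(\rho+A^\top k)^\top x$. Integrality of $\rho$ gives
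$$(\rho+A^\top k^+)_i=\lfloor\sigma_i(s)-\theta+\tfrac12\rfloor .$$
This is a nondecreasing function of the score. Every ranking sorted by the scores is therefore also sorted by $\rho+A^\top k^+$, so equality holds at $k^+$. The same argument applies to $k^-$. ∎

## 5 Counting segments for graded relevance

The exposures and the target enter $\Psi_k$ only through the coefficient of $s$. Its other two coefficients are determined by integers, and we count their possible values.

Adding a multiple of $\mathbf 1$ to $b$ changes $F^2$ by a constant on $\Pi$ and does not move the breakpoints. In this section we may therefore assume $\mathbf 1^\top b=\mathbf 1^\top\gamma$, so that $\mathbf 1^\top\lambda(s)=0$.

**Lemma 3.** *Let $\rho$ be an integer vector. If $\|\lambda(s)\|\le L$ on $(0,s_1)$, where $s_1\le\infty$, then $\lambda$ has fewer than $6m(2L^2+3m)$ breakpoints there.*

*Proof.* Let $\Omega=(0,s_1)\times(-1,1)$. Let $\mathcal K$ be the set of vectors that are the unique minimizer of $\Psi$ at some point of $\Omega$.

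If $k$ and $k'$ have the same squared norm and the same sum, then $\Psi_k-\Psi_{k'}=s\,(h(k)-h(k'))$ has constant sign. So the pair $(\|k\|^2,\mathbf 1^\top k)$ determines $k\in\mathcal K$. By Lemma 2, such a $k$ is a rounding of $\lambda(s)-\theta\mathbf 1$, which gives
$$\|k\|^2\le2(L^2+m)+m/2,\qquad |\mathbf 1^\top k|<3m/2 .$$
Hence $|\mathcal K|\le3m(2L^2+3m)$.

The lower envelope $\min_{k\in\mathcal K}\Psi_k$ divides the plane into at most $|\mathcal K|$ convex regions. Each vertex has degree at least three, so Euler's formula gives fewer than $2|\mathcal K|$ vertices.

Now consider a point of $\Omega$ where $\lambda_g(s)-\theta\in\frac12+\mathbb Z$ for some $g$. There $k^+$ and $k^-$ are minimizers with different sums. Both belong to $\mathcal K$, as one sees by moving $\theta$ slightly in either direction. The point therefore lies on an edge or a vertex of the subdivision.

It follows that, within $\Omega$, the graph of $\lambda_g$ shifted by any element of $\frac12+\mathbb Z$ runs along edges. If $\lambda_g$ bends at $s_0$, choose the shift that places the bend in $\Omega$. Edges are straight, so the bend is a vertex. Distinct breakpoints give distinct vertices. ∎

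It remains to bound the bonuses. Let $\bar z$ be the point of $A\Pi$ nearest to $b$, and put $\bar\beta=b-\bar z$.

**Lemma 4.** *Let $\rho\in[0,R]^n$. When the entries of $\mu=\lambda(s)-s\bar\beta$ are sorted, consecutive ones differ by at most $R$.*

*Proof.* Suppose there is a larger gap, and let $S$ be the set of groups above it. Since $\mathbf 1^\top\mu=0$, we have $\mu(S)>0$.

The point $\bar z$ maximizes $\bar\beta^\top z$ over $A\Pi$, so it comes from rankings sorted by $A^\top\bar\beta$. Take items $i,j$ of one list with $g(i)\in S$ and $g(j)\notin S$. If $\sigma_j\ge\sigma_i$, the gap forces $\bar\beta_{g(j)}>\bar\beta_{g(i)}$.

Thus each item of $S$ has no more outsiders above it in a ranking sorted by $\sigma$ than in one sorted by $A^\top\bar\beta$. The $r$-th highest item of $S$ in a list has rank $r$ plus the $r$-th smallest of these counts, so its rank is at least as good under $\sigma$. Therefore $z(s)(S)\ge\bar z(S)$. Since $\mu=s(\bar z-z(s))$, this contradicts $\mu(S)>0$. ∎

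**Theorem 1.** *Let $\rho\in\{0,\dots,R\}^n$. For any queries and any exposure weights, $K\le6m^4R^2$ if the target is feasible, and $K=O(m^7R^2)$ for an arbitrary target.*

*Proof.* A vector $\mu$ with sum zero and sorted gaps at most $R$ satisfies
$$\|\mu\|^2=\frac1m\sum_{g<g'}(\mu_g-\mu_{g'})^2\le\frac{m^3R^2}{12}. \tag{2}$$
For a feasible target, $\bar\beta=0$. Lemmas 3 and 4 give $K'\le6m(m^3R^2/6+3m)\le6m^4R^2$, and Lemma 1(c) concludes.

Otherwise, let $\Gamma>0$ be the largest sorted gap of $\bar\beta$, and put $s_1=mR/\Gamma$. For $s<s_1$, applying (2) to both $\mu$ and $s\bar\beta$ gives $\|\lambda\|^2=O(m^5R^2)$. So there are $O(m^6R^2)$ breakpoints up to $s_1$.

For $s>s_1$, bonuses on opposite sides of that gap differ by more than $mR-(m-1)R=R$. In every list, the items of the upper groups then precede all the others. Problem (1) splits into two instances of the same kind, one on the upper ranks and one on the lower ranks. Every breakpoint after $s_1$ is a breakpoint of one of them.

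An instance with one group has no breakpoint, so the recursion makes at most $m-1$ splits. The total is $O(m^7R^2)$. ∎

*Weighted unfairness.* One may wish to divide the $g$-th squared deviation by a positive integer $w_g$, such as the group's size. To model this, attach $w_g-1$ new groups to $g$ through two-item queries of relevance zero and very large exposure, centering the targets on an even split. The deviation of $g$ is then shared equally among $w_g$ groups. Theorem 1 applies with $\sum_g w_g$ in place of $m$.

## 6 Finding the Pareto curve

Graded relevance creates many ties, so we cannot assume that one constraint changes at a time. We use the standard device of projecting on a normal cone. Here that projection is an isotonic regression on the groups.

**Algorithm 1: Pareto curve for groups.**

1. Set $s=0$ and $\lambda=0$. Among the maximizers of $U$, choose $x$ minimizing $F$. Output $x$.
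2. Let $\Phi$ be the face of $\Pi$ that maximizes $\rho+A^\top\lambda$. Let $C$ be the cone of vectors $v\in\mathbb R^m$ such that $v_{g(i)}\le v_{g(j)}$ whenever $x+\varepsilon(e_i-e_j)\in\Phi$ for some $\varepsilon>0$.
3. Let $\beta$ be the projection of $b-Ax$ on $C$, and put $\alpha=\lambda-s\beta$. Let $\Phi'$ be the face of $\Phi$ that maximizes $A^\top\beta$.
4. Increase $s'$ from $s$ until two distinct scores of $\rho+A^\top(\alpha+s'\beta)$ meet within a list, or until $b-\beta-\alpha/s'$ is about to leave $A\Phi'$. If neither happens, put $s'=\infty$.
5. Choose $x\in\Phi'$ with $Ax=b-\beta-\alpha/s'$, and output it. Stop if $s'=\infty$. Otherwise set $s=s'$ and $\lambda=\alpha+s'\beta$, and return to step 2.

**Theorem 2.** *The outputs of Algorithm 1, joined in order, form a Pareto curve. There are $O(n^2(K+1))$ iterations, each taking polynomial time on rational input. For graded relevance, the whole curve is therefore computed exactly in time polynomial in the input length and $R$.*

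*Proof.* The face $\Phi$ is a submodular base polytope. Its tangent cone at $x$ is therefore generated by the feasible directions of the form $e_i-e_j$ [17]. Hence $C$ is the normal cone of $A\Phi$ at $z=Ax$.

By Moreau's decomposition, $b-z=\beta+\delta$, where $\delta$ lies in the tangent cone of $A\Phi$ and $\delta\perp\beta$. We have $\alpha=s\delta$, and $\delta=0$ in the first iteration. For $s'$ slightly larger than $s$, the point
$$b-\beta-\alpha/s'=z+(1-s/s')\,\delta$$
lies in $A\Phi$ and maximizes $\beta$ there. It therefore lies in $A\Phi'$. For these $s'$, the face $\Phi'$ is the set of maximizers for the bonus $\alpha+s'\beta=\lambda+(s'-s)\beta$. Lemma 1(a) now gives $\lambda(s')=\alpha+s'\beta$ up to the value found in step 4. The proof of Lemma 1(c) shows that the outputs define a Pareto curve.

Every iteration but the last ends at a breakpoint or at a meeting of two scores. On one affine piece, two scores that are not identically equal meet at most once. This bounds the number of iterations.

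Using bistochastic matrices, every step reduces to polynomially many linear or convex quadratic programs of polynomial size. These are solvable exactly in polynomial time [18]. Bit lengths do not accumulate, because $(\alpha,\beta)$ always equals some $(\alpha_P,\beta_P)$, and $s'$ and $x$ can be taken as basic solutions of linear programs with these data. ∎

## 7 Noisy relevance

Estimated relevance probabilities are not graded, but they are subject to noise. Noise also keeps the curve short.

**Theorem 3.** *Fix any queries, groups, exposure weights and target. Let the $\rho_i\in[0,1]$ be independent, with densities at most $\phi$. Then*
$$\mathbb E[K]=O\big(\phi\,m^2n^4\log(n\phi)\big).$$

*Proof.* We show that each breakpoint creates a near tie, that near ties are unlikely for fixed $s$, and that only a short range of $\log s$ matters.

*Forests.* Given a weak order $P$, form a bipartite multigraph on blocks and groups with one edge per item. A cycle forces a nontrivial linear relation among the $\rho_i$, so almost surely only forests occur.

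On a tree $T$ with group set $G$, the vector $\alpha_P$ is linear in $\rho$, has sum zero, and has entries at most $|G|-1$ in absolute value. The vector $\beta_P$ is constant there, equal to $(b(G)-\gamma(T))/|G|$, where $\gamma(T)$ is the total exposure of the blocks of $T$. Thus, while $P$ holds,
$$\sigma_i-\sigma_j=\ell_{Pij}(\rho)+s\,\Delta_{Pij}, \tag{3}$$
where $\ell_{Pij}$ is linear and $\Delta_{Pij}$ does not depend on $\rho$. If $i,j$ lie in the same tree, then $\Delta_{Pij}=0$. If they lie in different trees, then $|\ell_{Pij}(\rho)|\le m$.

Deleting edge $i$ from its tree leaves $a\ge0$ groups on the side of its block and $a'\ge1$ on the side of its group. A unit increase of $\rho_i$ shifts the block scores and bonuses by $a'/(a+a')$ on the first side and by $-a/(a+a')$ on the second. Other trees are unchanged. So the coefficient of $\rho_i$ in $\ell_{Pij}$ is nonnegative, and it is at least $1/m$ when $i,j$ lie in different trees.

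*Near ties.* For $i,j$ in one list, let $E_{ij}(s,\delta)$ be the event that they lie in different trees and $0<\sigma_i(s)-\sigma_j(s)\le\delta$. Fix $s$ and generic values of all relevances except $\rho_i$. By (3) and continuity, $\sigma_i-\sigma_j$ is a nondecreasing piecewise affine function of $\rho_i$. Its slope is at least $1/m$ almost everywhere on the event. Therefore
$$\Pr[E_{ij}(s,\delta)]\le\phi m\delta. \tag{4}$$

At a breakpoint $s_0$, the weak order $P$ on at least one side differs from the one at $s_0$. Some pair is thus tied at $s_0$ and has $\sigma_i>\sigma_j$ on that side. This pair lies in different trees of $P$. Writing $\ell=\ell_{Pij}(\rho)$, we have on that side
$$\sigma_i-\sigma_j=\ell\,(1-s/s_0),\qquad s_0=|\ell/\Delta_{Pij}| . \tag{5}$$
As $\delta\to0$, the event $E_{ij}(s,\delta)$ therefore holds on an interval next to $s_0$ whose measure for $ds/s$ is at least $(1-o(1))\,\delta/m$.

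*Scales.* Each nonzero $\Delta_{Pij}$ equals $v^\top(b,\gamma)$ divided by a positive integer at most $n^2$, where $v$ is an integer vector with $\|v\|_\infty\le n$. By Cramer's rule, any $2n+1$ such vectors satisfy a nontrivial integer relation with coefficients at most $M=n^{O(n)}$. Hence there are no $2n+1$ nonzero values $|v^\top(b,\gamma)|$ of which each exceeds the next by a factor greater than $2nM$. All nonzero values are thus covered by $2n$ intervals with endpoint ratio $2nM$. This step is a variant of a lemma of Goemans; see [16].

Put $\eta=1/(2\phi n^{2n+3})$. By a union bound, with probability at least $1-n^{-n}$ we have $|\ell_{Pij}(\rho)|\ge\eta$ for all forests $P$ and all pairs in different trees. Since $K'\le n^n$, the opposite event contributes at most $1$ to the expectation. On the likely event, (5) places all breakpoints in a deterministic open set $I$ with
$$\int_I\frac{ds}{s}=O\big(n^2\log(n\phi)\big).$$

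Fatou's lemma and (4) now give
$$\mathbb E[K']\le2+\liminf_{\delta\to0}\frac m\delta\sum_{i,j}\int_I\Pr[E_{ij}(s,\delta)]\,\frac{ds}s\le2+\phi m^2n^2\int_I\frac{ds}s .$$
Lemma 1(c) concludes. ∎

## 8 Long Pareto curves

### 8.1 A counter

All our lower bounds come from one construction, whose minimizer displays the digits of a parameter $t$.

Fix integers $D,d\ge1$. Put $B=4D+1$ and $\omega_l=B^l-\frac12$, and fix an integer $1\le N\le(B^d-1)/4$. A *state* $\xi$ consists of bits $\xi_{l,a}$, for $0\le l<d$ and $1\le a\le D$, and of an integer $\xi_d\in\{0,\dots,N\}$. For $l<d$, write $\xi_l=\sum_a\xi_{l,a}$ and $\xi_{>l}=\sum_{l'>l}B^{l'}\xi_{l'}$.

Define $\psi$ by $\psi(0)=0$ and $\psi(r+1)-\psi(r)=(\omega_d-r)(r+\frac12)B^d$. For two states $\xi,\zeta$, let
$$H(\xi,\zeta)=\psi(\xi_d)+\psi(\zeta_d)+\sum_{l,a}\omega_l\Big[\xi_{l,a}\big((a-\tfrac12)B^l+\zeta_{>l}\big)+\zeta_{l,a}\big((a-\tfrac12)B^l+\xi_{>l}\big)\Big],$$
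$$W(\xi)=\tfrac12(B^d-\xi_d)^2+\tfrac12\sum_{l,a}(B^l-\xi_{l,a})^2 .$$
Call $t=\sum_{l=0}^dt_lB^l$ *admissible* if $t_l\in\{0,\dots,D\}$ for $l<d$ and $t_d\in\{1,\dots,N\}$.

**Lemma 5.** *For admissible $t$, the unique minimizer of $H(\xi,\zeta)+t\,W(\xi)+t\,W(\zeta)$ is given by $\xi_d=\zeta_d=t_d$ and $\xi_{l,a}=\zeta_{l,a}=\mathbf 1[a\le t_l]$.*

*Proof.* Put $f_l=\sum_{l'<l}\omega_{l'}\zeta_{l'}$. Both $f_l$ and $\sum_{l'<l}t_{l'}B^{l'}$ lie in $[0,(B^l-1)/4]$. Raising $\xi_d$ from $r$ to $r+1$ changes the objective by
$$(\omega_d-r)\big((r+\tfrac12)B^d-t\big)+B^df_d .$$
Since $\omega_d-r>B^d/2$, this is negative for $r<t_d$ and positive for $r\ge t_d$. So $\xi_d=t_d$, and by symmetry $\zeta_d=t_d$.

Suppose that all levels above $l$ are as claimed. Raising $\xi_{l,a}$ changes the objective by
$$\omega_l\Big((a-\tfrac12-t_l)B^l-\sum_{l'<l}t_{l'}B^{l'}\Big)+B^lf_l .$$
Since $0\le f_l<\omega_l/2$, this is negative for $a\le t_l$ and positive otherwise. The same holds for $\zeta_{l,a}$, and downward induction concludes. ∎

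### 8.2 The exponent of $R$ is optimal

**Theorem 4.** *For every $\varepsilon>0$ and infinitely many $R$, there is a PBM instance with relevances in $\{0,\dots,R\}$, a feasible target and $m=O(\log R)$ groups, such that $K=\Omega(R^{2-\varepsilon})$. The implied constants depend only on $\varepsilon$.*

*Proof.* Consider a query with exposures $(c,0)$ and two items, in groups $g$ and $g'$. Up to an affine term, it adds $c\max(\lambda_g-\lambda_{g'}-r,0)$ to $h$, where the relevance difference $r$ is any integer in $[-R,R]$. Linear terms can be absorbed in $b$. So, up to a constant, we can realize as $h$ any sum of convex piecewise linear functions of differences $\lambda_g-\lambda_{g'}$ with integer breakpoints in $[-R,R]$. If this sum is bounded below, the target is feasible, by separation.

Take $N=(B^d-1)/4$ and $R=2B^d$. Use a reference group $o$ and one group $g$ for each variable of the counter, so that $m=2dD+3$. Read a variable of level $l$ as $B^l-(\lambda_g-\lambda_o)$ if it belongs to $\xi$, and as $B^l+(\lambda_g-\lambda_o)$ if it belongs to $\zeta$.

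Each product in $H$ has the form $c\,uv$ with $c>0$, where $u$ is a variable of $\xi$ and $v$ is a variable of $\zeta$. With $Q(u)=u(u-1)/2$, we have
$$uv=Q(u+v)-Q(u)-Q(v).$$
The sum $u+v$ depends on a single difference of bonuses, and $Q$ vanishes on bits. Each of the two top variables is left with the term $\psi-c'Q$, where $c'\le B^{2d}/4$. This term is convex on $\{0,\dots,N\}$, because the second differences of $\psi$ there are $B^d(B^d-2r-2)\ge B^{2d}/2$.

Interpolate all terms linearly between integers, and extend them linearly beyond their ranges. For each variable, add a large multiple of its distance to its range. The result is a realizable $h$ that is bounded below. With a large enough multiple, for every admissible $t$ the minimizers of $h(k)+\frac t2\|k\|^2$ among integer vectors with $k_o=0$ lie in range. On such vectors the objective is that of Lemma 5.

Negating all bonuses and exchanging the two states preserves $h$ and the norm. Uniqueness in Lemma 1(a) then gives $\lambda_o(s)=0$. By Lemma 2 with $\theta=0$, the rounding of $\lambda(1/t)$ is therefore the minimizer of Lemma 5.

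Let $g$ be the group of $\xi_{0,1}$. Along the $2N(D+1)^{d-1}$ admissible values with $t_0\in\{0,1\}$, the inequality $\lambda_g(1/t)\ge\frac12$ is alternately true and false. One affine piece contains at most two of these values. Hence
$$2K+1\ge N(D+1)^{d-1}=\Omega\big(R^{2-\log_B4}\big).$$
Choose $D$ with $\log_B4\le\varepsilon$, and let $d$ grow. ∎

### 8.3 Real relevances and the DBN model

The preceding instances use many queries with freely chosen weights. Superpolynomial growth also occurs in the single-query model of [3].

**Theorem 5.** *For every $d\ge2$ there is $n=O(d^2)$ such that, for every strictly decreasing $\gamma\in\mathbb R_+^n$, some single-query instance with $\rho\in[0,1]^n$ and a feasible target has $K\ge2^{d-2}$.*

In the DBN model of [2] with binary relevance, a user continues past an item of relevance $r$ with probability $c_r$, where $0\le c_1<c_0<1$. The exposure of an item is the product of these probabilities over the items above it. Utility and unfairness are defined as before.

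**Theorem 6.** *Fix $c_0$ and $c_1$. For every $d\ge2$ there is a DBN instance with binary relevance, $O(d^3)$ equally frequent two-item queries and a feasible target, such that $K\ge2^{d-2}$.*

Both theorems are proved in the appendices.

## 9 Conclusion

The computation of the entire Pareto curve, introduced in [1] for individuals, extends to groups and to many queries under a PBM whenever relevance is graded or noisy. For arbitrary real relevances, and for the DBN model, the size of the output rules out a polynomial algorithm.

Our results are theoretical, and an iteration of Algorithm 1 costs more than a step of the algorithm for individuals. We have not determined the best exponent of $m$, nor whether the exponent of $R$ is optimal for a single query. Overlapping groups are not covered.

## Appendices

### A The counter as a closure problem

In a digraph, a node set $S$ is *closed* if no arc leaves it. A vector $\mu$ is *isotone* if $\mu_u\le\mu_v$ for every arc $u\to v$.

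**Lemma 6.** *There is a digraph with $O(d^2)$ nodes and arcs, a node $v^*$, integer vectors $p,q$, and $2^d$ positive integers $t$, with all numbers bounded by $2^{O(d)}$, such that:*

(a) *$p^\top\mu\ge0$ for every isotone $\mu$;*

(b) *as $t$ runs through these values in order, $v^*$ lies alternately in none and in all of the closed sets minimizing $p(S)-t\,q(S)$.*

*Proof.* Take Lemma 5 with $D=N=1$, so that all variables are bits, and multiply the objective by $4$. Create a node for each variable. Membership in $S$ means value $1$ for a variable of $\xi$ and value $0$ for a variable of $\zeta$. Linear terms, which include all terms containing $t$, become node weights $p_v-tq_v$.

For each product $c\,uv$, with $u$ in $\xi$ and $v$ in $\zeta$, add a node of weight $c$ with arcs from $u$ and $v$, and subtract $c$ from the weight of $v$. Minimizing over the new node reproduces the product. Lemma 5 gives (b) with $v^*=\xi_{0,1}$.

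To obtain (a), put $M=1+\sum_v|p_v|$. Add a node with arcs from all others and $(p,q)=(M,2M)$. Add another with arcs to all others, with $q=-3M$ and with $p$ chosen so that $\mathbf 1^\top p=0$. For $t\ge1$, every optimal set contains the first new node and omits the second, so (b) is preserved.

Now $p(S)\ge0$ for every closed $S$. An isotone vector is a constant plus a nonnegative combination of indicators of closed sets, which proves (a). ∎

We also need the classical level-set property of isotonic regression.

**Lemma 7.** *Let $\mu$ minimize $\sum_v(\frac12a_v\mu_v^2+r_v\mu_v)$ over isotone vectors, where $a_v>0$. For every $\theta$, the set $\{v:\mu_v>\theta\}$ minimizes $\sum_{v\in S}(a_v\theta+r_v)$ over closed sets.*

*Proof.* By optimality, $\sum_{v\in S}(a_v\mu_v+r_v)$ is nonnegative on closed sets and zero on the level set. The level set also minimizes $\sum_{v\in S}a_v(\theta-\mu_v)$. Add the two sums. ∎

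### B Proof of Theorem 5

Make each node of Lemma 6 a group. Number the arcs $j=1,2,\dots$ and choose $1>r_1>r_2>\dots>0$. For arc $j=(u\to v)$, create an item of group $u$ with relevance $r_j+\varepsilon q_u$ and an item of group $v$ with relevance $r_j+\varepsilon q_v$. Let $x^\circ$ be the exposure vector that gives this pair the ranks $2j-1$ and $2j$, with the item of $v$ first. Set $b=Ax^\circ-\eta p$. The constants $\varepsilon,\eta>0$ are chosen below.

For each of the $2^d$ values of $t$, let $\mu$ minimize
$$p^\top\mu+\frac t{2\varepsilon}\|\mu-\varepsilon q\|^2$$
over isotone vectors, and put $\lambda=\mu-\varepsilon q$. Comparison with $\mu=0$ and Lemma 6(a) give $\|\mu\|\le2\varepsilon\|q\|$. With bonus $\lambda$, the scores of pair $j$ are $r_j+\mu_u\le r_j+\mu_v$. For small $\varepsilon$, different pairs stay in order and all relevances lie in $[0,1]$.

The optimality conditions for $\mu$ read
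$$p+\frac t\varepsilon\lambda=\sum_{j=(u\to v)}f_j\,(e_v-e_u),$$
where $f_j\ge0$, and $f_j=0$ unless $\mu_u=\mu_v$. Starting from $x^\circ$, move exposure $\eta f_j$ from the first to the second item of each pair. Since $\gamma$ is strictly decreasing, for small $\eta$ the result $x$ is a mixture of rankings sorted by the scores. It satisfies $b-Ax=\eta t\lambda/\varepsilon$. By Lemma 1(a), $\lambda$ is the bonus at $s=\varepsilon/(\eta t)$.

By Lemma 6(a) and Farkas' lemma, $p$ is itself a nonnegative combination of the vectors $e_v-e_u$. So $b$ is feasible for small $\eta$. One value of $\eta$ meets all these finitely many requirements.

Lemma 7 with $\theta=0$ shows that $\lambda_{v^*}>-\varepsilon q_{v^*}$ is alternately false and true along the $2^d$ values. Hence $2K+1\ge2^{d-1}$, and so $K\ge2^{d-2}$. ∎

### C Proof of Theorem 6

Put $w_r=1-c_r$ and $\varrho=w_0/w_1\in(0,1)$. For a query with items $i,j$, the achievable exposures form a segment with direction $(w_{\rho_j},-w_{\rho_i})$. On it, $w_{\rho_i}x_i+w_{\rho_j}x_j$ is constant. Summing over the queries gives
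$$U=\text{const}-\kappa\,\mathbf 1^\top Ax,\qquad \kappa=\frac{w_0}{w_1-w_0}.$$
So $z(s)$ is the projection of $b-(\kappa/s)\mathbf 1$ on $A\Pi$. The second half of the proof of Lemma 1(c) applies to any polytope. It shows that $z$ is affine in $1/s$ on each of at most $2K+1$ intervals.

*The instance.* For each node $v$ of Lemma 6, create $n_{v,j}\ge1$ groups of depth $j$, for $j=0,\dots,J$. One group of depth $0$ represents $v$. Let $\mathcal C$ be the cone of vectors $\nu$ that are isotone on the representatives and satisfy $\nu_g=\varrho^j\nu_v$ for each group $g$ of depth $j$ attached to $v$.

This cone is defined by constraints of three kinds, and we give each constraint its own query.

- For $\nu_g=\nu_{g'}$, take an irrelevant item in each group, and mix the two orders equally.
- For $\nu_g=\varrho\nu_{g'}$, take an irrelevant item in $g$ and a relevant item in $g'$, and mix the two orders equally.
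- For $\nu_u\le\nu_v$, take an irrelevant item in each group, and rank the item of $v$ first.

Let $z^\circ$ be the resulting group exposures. The normal cone of a sum of segments is the intersection of their normal cones, so the normal cone of $A\Pi$ at $z^\circ$ is $\mathcal C$. Extend $p$ by zero outside the representatives, and set $b=z^\circ-\eta p$. By Lemma 6(a), this target is feasible for small $\eta$.

*The path.* Write $\kappa/s=\eta\tau$. For $\tau$ in any fixed finite set and $\eta$ small, Moreau's decomposition shows that the scaled residual $\nu=(b-\eta\tau\mathbf 1-z(s))/\eta$ is the projection of $-p-\tau\mathbf 1$ on $\mathcal C$. Its representative coordinates minimize
$$\sum_v\Big(\tfrac12\nu_v^2\sum_jn_{v,j}\varrho^{2j}+\nu_v\Big(p_v+\tau\sum_jn_{v,j}\varrho^j\Big)\Big)$$
over isotone vectors. By Lemma 7, the set $\{v:\nu_v>-\tau/\sqrt\varrho\}$ is a minimum closed set for the node weights
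$$p_v+\tau\sum_jn_{v,j}\,y_j,\qquad y_j=\varrho^j\big(1-\varrho^{\,j-1/2}\big). \tag{6}$$

*The multiplicities.* We have $y_0<0$, and $(1-\sqrt\varrho)\varrho^j\le y_j\le\varrho^j$ for $j\ge1$. Start with $n_{v,j}=1$ for $j\ge1$, and choose a constant $n_{v,0}$ that makes the sum in (6) at most $-1$. Then increase $n_{v,1},n_{v,2},\dots$ greedily without letting the sum exceed $-q_v/\|q\|_\infty$. The remainder after step $j$ is less than $y_j$. So all multiplicities are $O(1)$, and the final error is less than $\varrho^J$.

Take $\tau=t\|q\|_\infty$ for the $2^d$ values of $t$. For a suitable $J=O(d)$, the weights (6) differ from the integers $p_v-tq_v$ by less than $1$ in total. Their minimum closed sets are then minimizers in Lemma 6(b).

Thus $\nu_{v^*}+\tau/\sqrt\varrho$ is alternately nonpositive and positive at $2^d$ points. It is affine in $\tau$ on each of at most $2K+1$ intervals, so $K\ge2^{d-2}$. The instance has $O(d^2J)=O(d^3)$ queries. ∎
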